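\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}

\title{A short proof for Fiedler-like strong linearizations\\
of polynomial and rational matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Pillai introduced the extended generalized Fiedler pencils (EGFPs), a family that contains the earlier classes of Fiedler-like pencils. For nonsingular matrix assignments, they proved that an EGFP of a square matrix polynomial is a strong linearization, and that an EGFP of a square rational matrix, built on a minimal realization, is a Rosenbrock strong linearization. Their proofs reduce to the corresponding theorems for Fiedler and generalized Fiedler pencils. We prove both results directly, using only block elimination. After all Fiedler factors except $M_0$ have been moved to the coefficient of $\lam$, the strictly proper part of the rational matrix merely alters the constant coefficient. One induction on a $3\times3$ block matrix then gives both the finite equivalence and the equivalence at infinity. The same matrix yields the rules for recovering finite eigenvectors, minimal bases and minimal indices of the system matrix.
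\end{abstract}

\noindent\textbf{Key words.} Matrix polynomial, rational matrix, system matrix, Fiedler pencil, strong linearization, Schur complement, minimal basis.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 15A22, 15A54.

\section{Introduction}
The spectral data of a polynomial or rational matrix are usually computed from a pencil that carries the same data \cite{GLR,Kailath,Rosenbrock}. Consider
\[
P(\lam)=\sum_{j=0}^m\lam^jA_j,\qquad A_j\in\C^{n\times n},\quad A_m\ne0,\quad m\ge2 .
\]
An $mn\times mn$ pencil $L(\lam)$ is a \emph{linearization} of $P(\lam)$ if it is unimodularly equivalent to $\diag(I_{(m-1)n},P(\lam))$. It is a \emph{strong} linearization if, in addition, $\lam L(1/\lam)$ is a linearization of $\lam^mP(1/\lam)$. Fiedler's factorization of the companion matrix \cite{Fiedler} has led to Fiedler pencils, generalized Fiedler pencils, and versions of both with repeated factors \cite{AV,DDM,BDD,VA,BDFR}. These have analogues for rational matrices \cite{AB,DAstruct}.

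Das and Pillai \cite{DP} placed all these classes in one family, the EGFPs. They proved that EGFPs with nonsingular matrix assignments are strong linearizations of $P(\lam)$ \cite[Theorem~3.4]{DP}. They also proved that the EGFPs of a rational matrix $G(\lam)$, given by a minimal realization, are Rosenbrock strong linearizations \cite[Theorem~4.6]{DP}. The first proof quotes the theorem for generalized Fiedler pencils. The second transforms an EGFP into a Fiedler pencil of $G(\lam)$, follows the border blocks through this transformation by a case analysis based on \cite{DAauto}, and then quotes \cite{DAstruct}. Most of the work lies in that last reference, which computes block rows and columns of unimodular transformations from the consecution-inversion structure of a permutation. Recent work on a related family \cite{BB} also proceeds by reduction to Fiedler pencils.

Other routes to Fiedler pencils are known. One first proves that they are permuted block Kronecker pencils and then applies the theory of dual minimal bases \cite{DLPV,BDPSZ}, which is extended to rational matrices in \cite{ADMZ}. Another, for matrix polynomials, uses duality of pencils and its effect on the Kronecker canonical form \cite{NP}.

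The purpose of this paper is to prove the two theorems of \cite{DP} without any of these results. Instead of isolating the factor $M_{-m}$, which produces a Fiedler pencil, we isolate $M_0$. This puts the border of the system matrix in the last block row and column, and the transfer function becomes the same pencil with $A_0$ replaced by a proper rational matrix $Z$. We therefore leave $Z$ arbitrary and remove one factor at a time. Each step exposes a block row $[\,0\ \ {-I}\ \ \lam I\,]$. Pivoting on $-I$ gives the finite equivalence, and pivoting on $\lam I$ gives the equivalence at infinity. The whole proof consists of this induction (Lemma~\ref{lem:key}) and one pass through an index tuple (Lemma~\ref{lem:border}).

Several ingredients are borrowed. Moving Fiedler factors from one coefficient to the other goes back to \cite{AV,BDD}, and inductions on Horner shifts are used in \cite{DDM}. Recognizing a linearization as a pencil with a unimodular block whose Schur complement is $P(\lam)$ is the method of Dopico, Marcaida, Quintana and Van Dooren \cite{DMQV}. Recursive bordering of linearizations appears in \cite{CCGSS}. That the border enters through $M_0$ is built into the definitions of \cite{AB} and is used in \cite{DAstruct}. Lemma~\ref{lem:border} is essentially known \cite{DAauto,DP}, but we prove it without standard forms of tuples. Our contribution is the choice of normal form and the single induction with a free constant term.

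Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:P} treats matrix polynomials, and Section~\ref{sec:G} completes the proof for rational matrices. Section~\ref{sec:rec}, which is not needed for either theorem, derives recovery rules. We do not revisit the results of \cite{DP} on bandwidth, on operation-free pencils, or on eigenvectors at infinity, nor its eigenvector formulas for pencils that involve $A_0^{-1}$ or $A_m^{-1}$.

\medskip
\noindent\textbf{Notation.} We write $\{k:\ell\}$ for $\{k,k+1,\dots,\ell\}$ and $e_j$ for the $j$th column of $I_m$. We set
\[
u_k:=e_{m-k}\otimes I_n,\qquad k\in\{0:m-1\},
\]
so that $u_0$ selects the last block. The right and left null spaces of $X$ are $\mathcal N_r(X)=\{x:Xx=0\}$ and $\mathcal N_l(X)=\{y:y^TX=0\}$.

\section{Preliminaries}\label{sec:prelim}
A rational matrix is \emph{proper} if it has a finite limit at $\infty$, and \emph{biproper} if it is square and has a nonsingular limit there. Two matrices are \emph{equivalent over} a ring $\mathcal R$ if one is obtained from the other by left and right multiplication by matrices invertible over $\mathcal R$. For $\mathcal R=\C[\lam]$ these multipliers are the unimodular matrices. For the ring of proper rational functions they are the biproper matrices.

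Let $G(\lam)$ be an $n\times n$ rational matrix. We fix a realization and its system matrix,
\begin{equation}\label{eq:real}
G(\lam)=P(\lam)+C(\lam E-A)^{-1}B,\qquad
\mathcal S(\lam)=\begin{bmatrix}P(\lam)&C\\ B&A-\lam E\end{bmatrix},
\end{equation}
where $A,E\in\C^{r\times r}$ and $E$ is nonsingular. The system matrix is \emph{irreducible} if $[\,B\ \ A-\lam E\,]$ and $[\,C^T\ \ (A-\lam E)^T\,]$ have rank $r$ for all $\lam\in\C$. In that case the realization is called \emph{minimal} \cite{Kailath,Rosenbrock}.

\begin{definition}[\cite{DAaffine}]\label{def:ros}
Let $\mathbb L(\lam)=\left[\begin{smallmatrix}L(\lam)&\mathcal C\\ \mathcal B&\mathcal A-\lam\mathcal E\end{smallmatrix}\right]$, where $L(\lam)$ is an $mn\times mn$ pencil, $\mathcal A,\mathcal B,\mathcal C,\mathcal E$ are constant, and $\mathcal E$ is $r\times r$ and nonsingular. Let $\mathbb G(\lam)=L(\lam)+\mathcal C(\lam\mathcal E-\mathcal A)^{-1}\mathcal B$. We call $\mathbb L(\lam)$ a \emph{Rosenbrock strong linearization} of $G(\lam)$ if it is irreducible and satisfies the following two conditions.
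\begin{itemize}
\item[(a)] $\diag(\mathcal U,U_0)\,\mathbb L\,\diag(\mathcal V,V_0)=\diag(I_{(m-1)n},\mathcal S)$ for some unimodular $mn\times mn$ matrices $\mathcal U,\mathcal V$ and some nonsingular constant matrices $U_0,V_0$.
\item[(b)] $\mathcal O_\ell\,\lam^{-1}\mathbb G\,\mathcal O_r=\diag(I_{(m-1)n},\lam^{-m}G)$ for some biproper matrices $\mathcal O_\ell,\mathcal O_r$.
\end{itemize}
\end{definition}

\subsection{Index tuples}
An \emph{index tuple} is a finite sequence $\alpha$ with entries either in $\{0:m\}$ or in $\{-m,\dots,-1,-0\}$, where $-0$ is a symbol distinct from $0$. We write $\rev\alpha$ for the reversed tuple, $-\alpha$ for the negated tuple, and $(\alpha,\beta)$ for concatenation. The \emph{successor} of $j\ge0$ is $j+1$, and that of $-j$, $j\geq1$, is $-(j-1)$. A tuple has the \emph{successor infix property} (SIP) if the successor of an index occurs between any two occurrences of that index \cite{VA}. If $0\in\alpha$, then $c_0(\alpha)$ is the largest $k$ such that $(0,1,\dots,k)$ is a subsequence of $\alpha$, and $i_0(\alpha):=c_0(\rev\alpha)$.

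For $X\in\C^{n\times n}$ and $j\in\{1:m-1\}$, the elementary matrices of \cite{BDFR} are
\begin{align*}
M_j(X)&=\diag\Big(I_{(m-j-1)n},\begin{bmatrix}X&I_n\\ I_n&0\end{bmatrix},I_{(j-1)n}\Big),
&M_0(X)&=\diag(I_{(m-1)n},X),\\
M_{-j}(X)&=\diag\Big(I_{(m-j-1)n},\begin{bmatrix}0&I_n\\ I_n&X\end{bmatrix},I_{(j-1)n}\Big),
&M_{-m}(X)&=\diag(X,I_{(m-1)n}).
\end{align*}
By inspection, $M_j(X)^T=M_j(X^T)$ for every index $j$, and
\begin{equation}\label{eq:rows}
u_k^TM_j(X)=\begin{cases}u_{k+1}^T&\text{if } j=k+1\le m-1,\\ u_k^T&\text{if } |j|\notin\{k,k+1\}.\end{cases}
\end{equation}
The Fiedler matrices of $P(\lam)$ are $M_j^P=M_j(-A_j)$ for $j\in\{0:m-1\}$ and $M_{-j}^P=M_{-j}(A_j)$ for $j\in\{1:m\}$. The matrices $M_{-0}^P:=(M_0^P)^{-1}$ and $M_m^P:=(M_{-m}^P)^{-1}$ are defined only when $A_0$, respectively $A_m$, is nonsingular. Thus $M_{-j}^P=(M_j^P)^{-1}$ whenever both are defined.

For $\alpha=(j_1,\dots,j_s)$ put $M_\alpha^P=M_{j_1}^P\cdots M_{j_s}^P$, an empty product being the identity. A \emph{matrix assignment} for $\alpha$ is a tuple $X=(X_1,\dots,X_s)$ of $n\times n$ matrices, and $M_\alpha(X):=M_{j_1}(X_1)\cdots M_{j_s}(X_s)$. The assignment is \emph{nonsingular} if the matrices attached to the indices $0$ and $-m$ are nonsingular. Then $M_\alpha(X)$ is nonsingular.

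\section{Extended generalized Fiedler pencils of $P(\lam)$}\label{sec:P}

\begin{definition}[\cite{DP}]\label{def:egfp}
Let $(\sig,\omega)$ be a permutation of $\{0:m\}$ and $\tau=-\omega$. Take tuples $\sig_1,\sig_2$ with entries in $\sig\setminus\{m-1,m\}$ and $\tau_1,\tau_2$ with entries in $\tau\setminus\{-1,-0\}$ such that $(\sig_1,\sig,\sig_2)$ and $(\tau_1,\tau,\tau_2)$ have the SIP. For nonsingular matrix assignments $X_1,X_2,Y_1,Y_2$, the pencil
\[
L(\lam)=M_{\tau_1}(Y_1)M_{\sig_1}(X_1)\,(\lam M_\tau^P-M_\sig^P)\,M_{\sig_2}(X_2)M_{\tau_2}(Y_2)
\]
is an \emph{EGFP} of $P(\lam)$.
\end{definition}

Suppose that $0\in\sig$, and write $\sig=(\delta_1,0,\delta_2)$. Factoring out $M^P_{\delta_1}$ on the left and $M^P_{\delta_2}$ on the right gives
\begin{equation}\label{eq:normal}
L(\lam)=W_1\,(\lam M_{-\pi}^P-M_0^P)\,W_2,\qquad \pi:=(\rev\delta_1,\omega,\rev\delta_2).
\end{equation}
Here $\pi$ is a permutation of $\{1:m\}$, and the matrices
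\[
W_1:=M_{\tau_1}(Y_1)M_{\sig_1}(X_1)M_{\delta_1}^P,\qquad
W_2:=M_{\delta_2}^PM_{\sig_2}(X_2)M_{\tau_2}(Y_2)
\]
are constant and nonsingular. In the middle factor of \eqref{eq:normal}, $A_0$ occurs only in the last diagonal block. We now allow that block to vary. For a permutation $\pi$ of $\{1:m\}$ and an $n\times n$ rational matrix $Z$, put
\[
K(Z):=\lam M_{-\pi}^P+\diag(-I_{(m-1)n},Z),\qquad
P_Z:=Z+\lam A_1+\dots+\lam^mA_m .
\]
The middle factor of \eqref{eq:normal} is $K(A_0)$. For the induction we also admit $m=1$, where $M_{-1}^P=A_1$ and $K(Z)=P_Z$.

\begin{lemma}\label{lem:key}
Let $\pi$ be a permutation of $\{1:m\}$, and let $Z$ be an $n\times n$ rational matrix.
\begin{itemize}
\item[(a)] The leading $(m-1)n\times(m-1)n$ block of $K(Z)$ is unimodular, and its Schur complement in $K(Z)$ is $P_Z$.
\item[(b)] Let $\mathcal R$ be either $\C[\lam^{-1}]$ or the ring of proper rational functions. If $Z$ has entries in $\mathcal R$, then $\lam^{-1}K(Z)$ is equivalent over $\mathcal R$ to $\diag(I_{(m-1)n},\lam^{-m}P_Z)$.
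\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Let $m\ge2$. Transposing $K(Z)$ reverses $\pi$ and transposes $Z$ and the $A_j$, and both assertions are invariant under transposition. So we may assume that $1$ precedes $2$ in $\pi$.

Put $Q(\lam)=A_1+\lam A_2+\dots+\lam^{m-1}A_m$. Obtain $\pi'$ from $\pi$ by deleting $1$ and lowering the other entries by one, and let $K'(\cdot)$ be the matrix $K(\cdot)$ formed from $Q$ and $\pi'$. The factor $M_{-1}^P$ commutes with $M_{-j}^P$ for $j\ge3$, and $M_{-j}^P=\diag(M_{-(j-1)}^Q,I_n)$ for $j\ge2$. Hence
\[
M_{-\pi}^P=M_{-1}^P\,\diag(M_{-\pi'}^Q,I_n).
\]
Partition $M_{-\pi'}^Q=\left[\begin{smallmatrix}N&F\\ H&D\end{smallmatrix}\right]$ with $D$ of size $n\times n$; the blocks $N,F,H$ are absent if $m=2$. Set $Z':=A_1+\lam^{-1}Z$. Then $P_Z=\lam Q_{Z'}$, and
\begin{equation}\label{eq:step}
K(Z)=\begin{bmatrix}\lam N-I&\lam F&0\\ 0&-I_n&\lam I_n\\ \lam H&\lam D&\lam Z'\end{bmatrix},
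\qquad
K'(Z')=\begin{bmatrix}\lam N-I&\lam F\\ \lam H&\lam D+Z'\end{bmatrix}.
\end{equation}

(a) By induction, $\lam N-I$ is unimodular and its Schur complement in $K'(Z')$ is $Q_{Z'}$. The leading block of $K(Z)$ is block triangular with diagonal blocks $\lam N-I$ and $-I_n$, so it is unimodular. Eliminating $\lam N-I$ from $K(Z)$ leaves
\[
\begin{bmatrix}-I_n&\lam I_n\\ Q_{Z'}-Z'&\lam Z'\end{bmatrix},
\]
and eliminating $-I_n$ then leaves $\lam Z'+\lam(Q_{Z'}-Z')=P_Z$.

(b) Both $\lam^{-1}$ and the entries of $Z'$ lie in $\mathcal R$. In $\lam^{-1}K(Z)$, add $\lam^{-1}$ times the third block column to the second. Then subtract $Z'$ times the second block row from the third. The result is
\[
\begin{bmatrix}N-\lam^{-1}I&F&0\\ 0&0&I_n\\ H&D+\lam^{-1}Z'&0\end{bmatrix},
\]
which is $\diag(I_n,\lam^{-1}K'(Z'))$ up to permutations of rows and columns. By induction, this is equivalent over $\mathcal R$ to $\diag(I_{(m-1)n},\lam^{-(m-1)}Q_{Z'})$, and $\lam^{-(m-1)}Q_{Z'}=\lam^{-m}P_Z$.
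\end{proof}

Write $K(A_0)=[K_{ij}]_{i,j=1,2}$, with $K_{11}$ the block in Lemma~\ref{lem:key}(a). The unimodular matrices
$U=\left[\begin{smallmatrix}K_{11}^{-1}&0\\ -K_{21}K_{11}^{-1}&I_n\end{smallmatrix}\right]$ and
$V=\left[\begin{smallmatrix}I&-K_{11}^{-1}K_{12}\\ 0&I_n\end{smallmatrix}\right]$ satisfy
\begin{equation}\label{eq:UV}
UK(A_0)V=\diag(I_{(m-1)n},P),\qquad Uu_0=u_0,\qquad u_0^TV=u_0^T .
\end{equation}

\begin{theorem}[{\cite[Theorem~3.4]{DP}}]\label{thm:P}
Every EGFP of $P(\lam)$, as in Definition~\ref{def:egfp}, is a strong linearization of $P(\lam)$.
\end{theorem}

\begin{proof}
Multiplication by nonsingular constant matrices preserves strong linearizations. If $0\in\sig$, it therefore suffices by \eqref{eq:normal} to consider $K(A_0)$. This pencil is a linearization by \eqref{eq:UV}. It is strong by Lemma~\ref{lem:key}(b) with $\mathcal R=\C[\lam^{-1}]$, after the substitution $\lam\mapsto1/\lam$.

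Otherwise $\omega=(\omega_1,0,\omega_2)$ and $A_0$ is nonsingular. If $m\notin\omega_1$, multiply $\lam M_\tau^P-M_\sig^P$ on the left by $M^P_{(0,\rev\omega_1)}$ to get $\lam M^P_{-\omega_2}-M^P_{(0,\rev\omega_1,\sig)}$. If $m\in\omega_1$, multiply it on the right by $M^P_{(\rev\omega_2,0)}$ to get $\lam M^P_{-\omega_1}-M^P_{(\sig,\rev\omega_2,0)}$. The multipliers are nonsingular, and both new pencils fall under the first case.
\end{proof}

\begin{example}
For $m=3$, $\sig=(2,0)$ and $\tau=(-1,-3)$ we have $\pi=(2,1,3)$ and
\[
K(Z)=\begin{bmatrix}-I_n&0&\lam I_n\\ \lam A_3&-I_n&\lam A_2\\ 0&\lam I_n&\lam A_1+Z\end{bmatrix}.
\]
Since $2$ precedes $1$, this has the shape of the transpose of the first matrix in \eqref{eq:step}. The Schur complement of its leading $2n\times2n$ block is $Z+\lam A_1+\lam(\lam A_2+\lam^2A_3)$.
\end{example}

\section{Rosenbrock strong linearizations of rational matrices}\label{sec:G}

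\begin{definition}[\cite{DP}]\label{def:egfpG}
Let $L(\lam)$ be an EGFP of $P(\lam)$ with $0\in\sig$ and $-m\in\tau$. Put $p=i_0(\sig_1,\sig)$ and $q=c_0(\sig,\sig_2)$. The associated \emph{EGFP of $G(\lam)$} is
\[
\mathbb L(\lam)=\begin{bmatrix}L(\lam)&u_pC\\ Bu_q^T&A-\lam E\end{bmatrix}.
\]
\end{definition}

The next lemma says that the transformation \eqref{eq:normal} moves the border to the last block. It is the only place where the SIP is needed.

\begin{lemma}\label{lem:border}
In the setting of Definition~\ref{def:egfpG}, $u_0^TW_2=u_q^T$ and $W_1u_0=u_p$.
\end{lemma}

\begin{proof}
Read $(\delta_2,\sig_2)$ from left to right with a counter $k$ that starts at $0$ and increases by one whenever the index $k+1$ is read. This selects $1,2,\dots$, each as early as possible after the first $0$ of $(\sig,\sig_2)$, so the final value of the counter is $q$. While the counter equals $k$, the index $k$ is not read. Indeed, the counter was set by an occurrence of $k$ (for $k=0$, the one in $\sig$), and by the SIP a $k+1$ comes before the next occurrence. So by \eqref{eq:rows}, the product of $u_0^T$ and the factors read so far is always $u_k^T$. Hence $u_0^TM_{\delta_2}^PM_{\sig_2}(X_2)=u_q^T$.

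Since $q\in\sig$, the index $-q$ occurs in neither $\tau$ nor $\tau_2$. Nor does $-(q+1)$ occur in $\tau_2$: it would then also occur in $\tau$, and the SIP would require a $-q$ in between. Thus $u_q^TM_{\tau_2}(Y_2)=u_q^T$ by \eqref{eq:rows}, which proves the first identity.

The second identity is the first one applied to $W_1^T$, because transposition reverses all tuples and reversal preserves the SIP.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.6]{DP}}]\label{thm:G}
Every EGFP $\mathbb L(\lam)$ of $G(\lam)$ satisfies conditions \textup{(a)} and \textup{(b)} of Definition~\ref{def:ros}, and it is irreducible if and only if $\mathcal S(\lam)$ is. Hence, if the realization \eqref{eq:real} is minimal, $\mathbb L(\lam)$ is a Rosenbrock strong linearization of $G(\lam)$.
\end{theorem}

\begin{proof}
By \eqref{eq:normal} and Lemma~\ref{lem:border},
\[
\mathbb L=\diag(W_1,I_r)\begin{bmatrix}K(A_0)&u_0C\\ Bu_0^T&A-\lam E\end{bmatrix}\diag(W_2,I_r).
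\]
So \eqref{eq:UV} gives
\begin{equation}\label{eq:finite}
\diag(UW_1^{-1},I_r)\,\mathbb L\,\diag(W_2^{-1}V,I_r)=\diag(I_{(m-1)n},\mathcal S),
\end{equation}
which is condition (a). The same factorization shows that the transfer function of $\mathbb L$ is
\begin{equation}\label{eq:transfer}
\mathbb G=W_1K(Z)W_2,\qquad Z:=A_0+C(\lam E-A)^{-1}B .
\end{equation}
Here $Z$ is proper because $E$ is nonsingular, and $P_Z=G$. Condition (b) therefore follows from Lemma~\ref{lem:key}(b). Finally, $Bu_q^T$ and $u_pC$ are $B$ and $C$ padded with zero blocks, so the rank conditions for irreducibility are the same for $\mathbb L$ and $\mathcal S$.
\end{proof}

Minimality is implicit in \cite[Theorem~4.6]{DP}. It cannot be dropped, because Definition~\ref{def:ros} requires irreducibility.

\section{Recovery of eigenvectors, minimal bases and minimal indices}\label{sec:rec}
The \emph{degree} of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a vector is the largest degree of its entries. Multiplication by a proper matrix does not raise it, and multiplication by a nonsingular constant matrix preserves it. A \emph{right minimal basis} of a singular matrix polynomial is a polynomial basis of its right null space over $\C(\lam)$ whose sum of degrees is least. These degrees are the \emph{right minimal indices}. The left versions are defined in the same way \cite{Kailath}.

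For a permutation $\alpha$ of consecutive integers, let $c(\alpha)$ be the number of pairs $\{j,j+1\}$ in which $j$ comes first in $\alpha$, and let $i(\alpha)$ be the number in which $j+1$ comes first.

\begin{lemma}\label{lem:deg}
Let $Z$ be proper, and let $x,y$ be rational vectors with $K(Z)x=0$ and $y^TK(Z)=0$. Then
\[
\deg x=\deg(u_0^Tx)+c(\pi),\qquad \deg y=\deg(u_0^Ty)+i(\pi).
\]
\end{lemma}

\begin{proof}
We follow the induction in Lemma~\ref{lem:key}, the case $m=1$ being trivial. Transposition exchanges the two assertions, so we may again assume that $1$ precedes $2$. Then $c(\pi)=c(\pi')+1$, $i(\pi)=i(\pi')$, and $Z'$ is proper. Split $x=(x',x_1,x_0)$ and $y=(y',y_1,y_0)$ conformably with \eqref{eq:step}.

The equation $K(Z)x=0$ says that $x_1=\lam x_0$ and $(x',x_1)\in\mathcal N_r(K'(Z'))$. By induction, $\deg(x',x_1)=\deg x_0+1+c(\pi')$. This is at least $\deg x_0$, so it equals $\deg x$.

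The equation $y^TK(Z)=0$ says that $y_1^T=-y_0^TZ'$ and $(y',y_0)\in\mathcal N_l(K'(Z'))$. Hence $\deg y_1\le\deg y_0$, and by induction $\deg y=\deg(y',y_0)=\deg y_0+i(\pi')$.
\end{proof}

\begin{theorem}[{\cite[Theorems~5.2, 5.18 and 5.19]{DP}}]\label{thm:rec}
Let $\mathbb L(\lam)$ be as in Definition~\ref{def:egfpG}. We allow $r=0$, in which case $\mathbb L=L$ and $\mathcal S=P$. Write $\omega=(\beta,m,\gamma)$, and set
\[
\alpha=(\rev\beta,\sig,\rev\gamma),\qquad \Phi_r=\diag(u_q^T,I_r),\qquad \Phi_l=\diag(u_p^T,I_r).
\]
\begin{itemize}
\item[(a)] For every $\mu\in\C$, the maps $\Phi_r:\mathcal N_r(\mathbb L(\mu))\to\mathcal N_r(\mathcal S(\mu))$ and $\Phi_l:\mathcal N_l(\mathbb L(\mu))\to\mathcal N_l(\mathcal S(\mu))$ are isomorphisms.
\item[(b)] If $\mathcal S(\lam)$ is singular, then $\Phi_r$ (resp., $\Phi_l$) maps each right (resp., left) minimal basis of $\mathbb L(\lam)$ to one of $\mathcal S(\lam)$. It lowers every right (resp., left) minimal index by $i(\alpha)$ (resp., $c(\alpha)$).
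\end{itemize}
\end{theorem}

\begin{proof}
Put $\Psi=\diag(W_2^{-1}Vu_0,I_r)$. By \eqref{eq:finite}, $\mathcal N_r(\mathbb L)=\Psi\,\mathcal N_r(\mathcal S)$, both over $\C(\lam)$ and at each $\mu\in\C$. By Lemma~\ref{lem:border} and \eqref{eq:UV}, $\Phi_r\Psi=I$. This proves the right half of (a). Since $\Phi_r$ and $\Psi$ are polynomial, it also shows that $\Phi_r$ is a bijection between the polynomial bases of the two null spaces over $\C(\lam)$.

Let $z=(x,v)\in\mathcal N_r(\mathbb L)$, where $v$ has $r$ entries. The last block row gives $v=(\lam E-A)^{-1}Bu_q^Tx$. Hence $\deg v\le\deg(u_q^Tx)$ and $\mathbb Gx=0$. By \eqref{eq:transfer}, Lemma~\ref{lem:deg} applies to $W_2x$, and so
\[
\deg z=\deg(W_2x)=\deg(u_q^Tx)+c(\pi)=\deg(\Phi_rz)+c(\pi).
\]
Thus $\Phi_r$ lowers all degrees by $c(\pi)$, and therefore maps minimal bases to minimal bases. The same argument for the transposes gives the left assertions, with shift $i(\pi)$.

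It remains to identify the shifts. Write $\pi=(\pi_1,m,\pi_2)$, so that $\alpha=(\rev\pi_1,0,\rev\pi_2)$. Let $s_j=1$ if $j\in\pi_1$, and $s_j=0$ otherwise. For $1\le j\le m-2$, the pair $\{j,j+1\}$ contributes $s_j-s_{j+1}$ to $c(\pi)-i(\alpha)$. The pairs $\{m-1,m\}$ and $\{0,1\}$ contribute $s_{m-1}$ and $-s_1$. The sum telescopes to zero. Hence $c(\pi)=i(\alpha)$, and $i(\pi)=m-1-c(\pi)=c(\alpha)$.
\end{proof}

If $P(\lam)$ is singular, then so are $A_0$ and $A_m$, which forces $0\in\sig$ and $-m\in\tau$. The case $r=0$ of Theorem~\ref{thm:rec}(b) therefore covers every EGFP of a singular $P(\lam)$.

\end{document}
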